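\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bl}{{\boldsymbol{\ell}}}

\title{Extreme Correlations in High Dimensions:\\ The Exact Distance from Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The large entries of an $n\times n$ LKJ correlation matrix have a Poisson limit when the threshold retains a bounded number of them. We determine how far the threshold can be lowered before the exceedances, observed with their positions and absolute values, can be told apart from those of independent entries. Let $\nu$ be the degrees of freedom and $p$ the exceedance probability, with $p\to0$ and $np\to\infty$. The total variation distance from independence is asymptotic to $2\Phi(\sigma/2)-1$, where $\sigma^2=\tfrac83(np)^3\log^6(1/p)/\nu^2$. Under the uniform law on the elliptope, independence therefore persists until the number of exceedances is of order $n^{5/3}/\log^2n$, and no further. The result holds for every LKJ law and for Gaussian sample correlation matrices with polynomially many variables. For a bounded number of exceedances, it replaces the known $O(n^{-1})$ Poisson bound for counts by the exact rate $n^{-2}$, with its constant, for the whole point process. A signed version gives the critical window for spherical random geometric graphs of polynomial average degree.

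\textbf{MSC2020 subject classifications:} Primary 60B20, 60G70; secondary 05C80, 60G55, 62H15.
\end{abstract}

\section{Introduction}

A high-dimensional correlation matrix is often summarized by its large entries. One chooses a threshold $\tau$, keeps the pairs with $|C_{ij}|>\tau$, and compares the result with what independent entries would produce. The $d=n(n-1)/2$ off-diagonal entries are, however, tied together by the requirement that $C$ belong to the elliptope
$$
\mathcal{E}_n=\{C\in\mathbb{R}^{n\times n}:C=C^\prime,\ C\succeq0,\ C_{ii}=1\}.
$$
We ask when thresholding hides this constraint. The natural null models are the $\operatorname{LKJ}(\eta)$ laws of \citet{LKJ2009}, which have density proportional to $\det(C)^{\eta-1}$ on $\mathcal{E}_n$ and $\nu=n+2\eta-1$ degrees of freedom. The uniform law is the case $\eta=1$.

Our starting point is the point-process theorem of \citet[theorem~3]{Hansen2026}. For every sequence $\eta_n>0$, the points $\nu C_{ij}^2-\log(n^4/\log n)$ converge to a Poisson process, and finitely many exceedance counts are within total variation distance $O(n^{-1})$ of independent Poisson variables with the same means. Three questions remain. First, the theorem retains a bounded number of entries, whereas a correlation network usually has many more edges than vertices. Second, counts discard the positions of the exceedances, on which clustering and other network statistics depend. Third, the rate $n^{-1}$ is only an upper bound.

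This paper answers all three. Theorem~\ref{thm:main} compares the full array of exceedances, with positions and sizes, to an array of independent entries. Whenever the expected degree $np$ diverges, the total variation distance is asymptotic to $2\Phi(\sigma_n/2)-1$ for an explicit $\sigma_n$, where $\Phi$ is the standard normal distribution function. Under the uniform law the transition occurs at $p\asymp n^{-1/3}/\log^2n$ if absolute correlations are recorded, and at $p\asymp n^{-2/3}/\log n$ if their signs are recorded too. At the thresholds considered by Hansen the dependence is of smaller order than the error in replacing a binomial count by a Poisson count, which yields the exact rate $n^{-2}$ (Corollary~\ref{cor:poisson}).

Two lines of earlier work are relevant. The first concerns extreme sample correlations. It includes the Gumbel limit of \citet{Jiang2004}, the Poisson approximations of \citet{HeroRajaratnam2011}, and the point-process limits of \citet{HMY2021}. The second concerns the spherical random geometric graph, whose edges are the pairs with $C_{ij}>\tau$. \citet{BDER2016} introduced the signed triangle test and showed that, for fixed $p$, the geometry is lost at $\nu\asymp n^3$. After progress by \citet{BBN2020} and \citet{LMSY2022}, the sparse threshold $\nu\asymp(np\log(1/p))^3$ was established by \citet{Du2026a} for dimensions above $n$ and by \citet{Du2026b} for all polynomial average degrees; see also \citet{HMS2026}. The limiting distance inside the critical window was found by \citet{RaczRichey2019} for the full Wishart matrix and by \citet{MaoWee2026} for graphs of fixed density. Other connection rules are studied by \citet{MWX2026} and \citet{HuangLi2026}. The location of our transition for absolute correlations agrees with the spectral conjecture of \citet{MWX2026}, which is false in general \citep{Luo2026}. Thus the order of the threshold for the unweighted one-sided graph is known. To our knowledge, the exact distance at vanishing density is new even for that graph, as are the transition for sparse two-sided exceedances with real-valued sizes and the optimal Poisson rate.

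The proof reveals one row at a time and applies the chain rule for relative entropy, as in \citet{BubeckGanguly2018} and \citet{BBN2020}. From \citet{MWX2026} and \citet{Du2026a,Du2026b} we take the insight that a sharp bound requires the posterior law of the hidden correlations given the observed ones, and the reduction to harmonics of bounded degree. We control this posterior by a recursion in which the exact correlations inside larger and larger blocks are disclosed (Proposition~\ref{prop:local}). Each step uses the superadditivity of relative entropy over independent blocks, a device familiar from \citet{Csiszar1984}.

\section{Exceedances and Their Distance from Independence}

\subsection{The Model and the Observed Array}

We write $C\sim\mathcal{G}_n(\nu)$ in two cases. If $\nu>n-1$ is real, $C$ is a Wishart matrix $W_n(\nu,I_n)$ rescaled to unit diagonal, which is the $\operatorname{LKJ}(\eta)$ law with $\nu=n+2\eta-1$ \citep[proposition~4]{Hansen2026}. If $\nu$ is an integer, $C$ is the Gram matrix of $n$ independent uniform unit vectors in $\mathbb{R}^\nu$. This is the law of the Pearson correlation matrix of $n$ independent Gaussian variables observed $T=\nu+1$ times. The definitions agree where both apply. Each off-diagonal entry has the law $q=q_\nu$ with density proportional to $(1-x^2)^{(\nu-3)/2}$. Let $C_U$ be the principal submatrix indexed by $U$. The following properties are standard.

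\begin{lemma}[Conditional independence]\label{lem:markov}
Let $C\sim\mathcal{G}_n(\nu)$. The law of $C$ is invariant under relabeling of the variables, and $C_U\sim\mathcal{G}_{|U|}(\nu)$. If $U,V,W$ are disjoint, then $C_{U\cup W}$ and $C_{V\cup W}$ are conditionally independent given $C_W$.
\end{lemma}

In particular, two principal submatrices with at most one common index are independent. It follows that disjoint diagonal blocks are mutually independent, that the entries of a row are i.i.d., and that distinct entries are pairwise independent, which is lemma~1 of \citet{Hansen2026}.

Fix $\tau\geq0$ and let the exceedance set $A$ be $\{x:|x|>\tau\}$ or $\{x:x>\tau\}$. Put $p=q(A)$. A \emph{record} is a real Borel function $g$ on $[-1,1]$ that vanishes exactly outside $A$ and is of one of two types. It is \emph{signed} if $g(x)$ has the sign of $x$ on $A$, and we then set $\kappa=1$. It is \emph{unsigned} if $A$ is two-sided and $g$ is even, and we then set $\kappa=2$. We observe the labeled array
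$$
Y=(Y_{ij})_{i<j},\qquad Y_{ij}=g(C_{ij}).
$$
The record $\mathbf{1}\{|x|>\tau\}$ gives the correlation network, $|x|\mathbf{1}\{|x|>\tau\}$ adds the edge weights, and $\mathbf{1}\{x>\tau\}$ gives the random geometric graph. Let $\pi$ be the law of $Y_{12}$, let $P$ be the law of $Y$, and define
$$
Q=\pi^{\otimes d},\qquad\Delta_n=\dtv(P,Q)=\sup_B|P(B)-Q(B)|.
$$
Limits are taken as $n\to\infty$. The quantities $\nu$, $\tau$ and $g$ may depend on $n$, subject throughout to
\begin{equation}\label{eq:range}
\nu\geq n^{\delta}\ \text{ for some fixed }\delta>0,\qquad n^{-3}\leq p\leq\tfrac12.
\end{equation}
Every sequence of LKJ laws satisfies the first condition.

The first two nonconstant orthonormal polynomials for $q$, and their squared values at one, are
$$
\psi_1(x)=\sqrt{\nu}\,x,\quad D_1=\nu,\qquad
\psi_2(x)=\sqrt{\tfrac{\nu+2}{2(\nu-1)}}\,(\nu x^2-1),\quad D_2=\tfrac{(\nu-1)(\nu+2)}{2}.
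$$
Set $D=D_\kappa$, $\phi(y)=\E[\psi_\kappa(C_{12})\mid Y_{12}=y]$ and $a=\E\phi(Y_{12})^2$. The triangle statistic and its variance under $Q$ are
\begin{equation}\label{eq:sigma}
\Theta_n=\frac{1}{\sqrt D}\sum_{i<j<v}\phi(Y_{ij})\phi(Y_{iv})\phi(Y_{jv}),\qquad
\sigma_n^2=\binom n3\frac{a^3}{D}.
\end{equation}

\begin{lemma}[Signal in one entry]\label{lem:signal}
There are constants $c_0,K_0>0$ such that $a\geq c_0p$ and $\E\phi(Y_{12})^4\leq K_0a^2/p$ for large $n$. If $p\to0$, then $a\sim2p\log^\kappa(1/p)$, so that
\begin{equation}\label{eq:sigmaasym}
\sigma_n^2\sim\frac{4(np)^3\log^3(1/p)}{3\nu}\ \text{ (signed)},\qquad
\sigma_n^2\sim\frac{8(np)^3\log^6(1/p)}{3\nu^2}\ \text{ (unsigned)}.
\end{equation}
\end{lemma}

\subsection{The Transition and Its Profile}

\begin{theorem}[Distance from independence]\label{thm:main}
Let $C\sim\mathcal{G}_n(\nu)$, let $g$ be any record, and assume (\ref{eq:range}).\newline
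(i) $\Delta_n=O(\sigma_n)$.\newline
(ii) If $np\to\infty$, then
$$
\Delta_n=(1+o(1))\bigl\{2\Phi(\sigma_n/2)-1\bigr\}.
$$
(iii) If $\sigma_n\to\sigma\in(0,\infty)$, then $\Theta_n$ converges in distribution to $N(0,\sigma^2)$ under $Q$ and to $N(\sigma^2,\sigma^2)$ under $P$.
\end{theorem}

By Lemma~\ref{lem:signal}, $\sigma_n\to0$ when $np$ is bounded. Hence $\Delta_n\to0$ if and only if $\sigma_n\to0$, and $\Delta_n\to1$ if and only if $\sigma_n\to\infty$. The error in (ii) is relative, so below the transition it gives $\Delta_n\sim\sigma_n/\sqrt{2\pi}$. By (iii), the test that rejects independence when $\Theta_n>\sigma_n^2/2$ asymptotically minimizes the sum of the two error probabilities in the critical window.

The main step is to show that exceedances elsewhere in the matrix say almost nothing about a given small submatrix. For an integer $b\geq1$, divide $\{1,\ldots,n\}$ into consecutive \emph{$b$-blocks} of length $b$, except that the last may be shorter. Let $\mathcal{F}_b$ be the $\sigma$-field generated by $Y$ and by $C_B$ for all $b$-blocks $B$. For a multiple $b^\prime$ of $b$, let $B^\prime=\{1,\ldots,b^\prime\}$, and let $\mathcal{F}_{b,b^\prime}$ be generated by the part of these data that lies inside $B^\prime$. Define
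$$
w(b,b^\prime)=\E\Bigl[\dtv\bigl(\mathcal{L}(C_{B^\prime}\mid\mathcal{F}_b),\mathcal{L}(C_{B^\prime}\mid\mathcal{F}_{b,b^\prime})\bigr)^2\Bigr].
$$

\begin{proposition}[Localization of the posterior]\label{prop:local}
Suppose that $\sigma_n=O(1)$ and that, for each $n$, the record takes finitely many values. Then $w(b,b^\prime)=O(\nu^{-1/7}p)$ for all fixed $b$ and $b^\prime$ with $b$ dividing $b^\prime$.
\end{proposition}

For example, $w(1,2)$ compares the law of $C_{12}$ given the whole array with its law given $Y_{12}$ alone. The bound does not depend on the number of values of the record, which allows the passage to real-valued sizes. Theorem~\ref{thm:main} needs only $b=1$. The larger blocks enter through the recursion $w(b,b^\prime)\leq\nu^{-1/7}\{p+w(b^\prime,hb^\prime)\}$, where $h$ is a fixed integer.

\section{Implications for Extremes and Correlation Networks}

\subsection{The Optimal Rate in the Poisson Limit}

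Let $\Xi_n$ be the point process with an atom at $\nu C_{ij}^2-\log(n^4/\log n)$ for each $i<j$ with $|C_{ij}|>\tau$. Let $\Pi_n$ be a Poisson process with the same mean measure. Its expected number of points is $dp$.

\begin{corollary}[Poisson approximation]\label{cor:poisson}
Let $C\sim\operatorname{LKJ}_n(\eta_n)$ with arbitrary $\eta_n>0$, and let $n^{-3}\leq p\leq\tfrac12$.\newline
(a) If $dp\to\lambda\in(0,\infty)$ and $N\sim\operatorname{Poisson}(\lambda)$, then
$$
n^2\,\dtv(\Xi_n,\Pi_n)\rightarrow\tfrac12\,\E\bigl|(N-\lambda)^2-N\bigr|>0,
$$
and the same limit holds for the total counts of the two processes.\newline
(b) If $dp=o(n^{5/3}/\log^2n)$, then $\dtv(\Xi_n,\Pi_n)\to0$.
\end{corollary}

The choice $\nu\tau^2=\log(n^4/\log n)+t$ gives $\lambda=e^{-t/2}/\sqrt{8\pi}$ \citep[lemma~2]{Hansen2026}. Counts in subsets of $(t,\infty)$ are functions of $\Xi_n$. Part (a) therefore improves Hansen's bound from $O(n^{-1})$ to $O(n^{-2})$, and shows that no further improvement is possible. We claim no converse to (b), since $\Xi_n$ discards the positions on which the lower bound in Theorem~\ref{thm:main} relies.

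\subsection{The Erd\H{o}s--R\'enyi Benchmark}

Substituting (\ref{eq:sigmaasym}) into Theorem~\ref{thm:main}(ii) gives the following.

\begin{corollary}[Critical windows]\label{cor:network}
Let $C\sim\mathcal{G}_n(\nu)$ with $\nu\geq n^\delta$, and suppose that $p\to0$ and $np\to\infty$. The total variation distances from $G(n,p)$ of the graphs $\{|C_{ij}|>\tau\}$ and $\{C_{ij}>\tau\}$, each with edge probability $p$, are asymptotic respectively to
$$
2\Phi\Bigl(\sqrt{\tfrac23}\,\frac{(np)^{3/2}\log^3(1/p)}{\nu}\Bigr)-1
\qquad\text{and}\qquad
2\Phi\Bigl(\frac{\{np\log(1/p)\}^{3/2}}{\sqrt{3\nu}}\Bigr)-1.
$$
\end{corollary}

Under the uniform law with $p=c\,n^{-1/3}/\log^2n$, the first distance tends to $2\Phi(\sqrt{2c^3/3^7})-1$. For Gaussian sample correlations in the range of the corollary, every statistic of the two-sided network can be calibrated against $G(n,p)$ with vanishing error exactly when $T\gg(np)^{3/2}\log^3(1/p)$. Adding the absolute correlations as edge weights leaves the distance unchanged to first order, because (\ref{eq:sigmaasym}) depends on the record only through its type. Adding their signs raises the requirement to $T\gg\{np\log(1/p)\}^3$.

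\section{Conclusion}

The Poisson limit for extreme correlations is the sparse end of a much wider range of approximate independence. In a uniform draw from the elliptope, the absolute exceedances behave as those of independent entries, positions included, as long as their expected number is $o(n^{5/3}/\log^2n)$. At that order the semidefinite constraint becomes visible, and triangles account for the whole limiting distance. Two cases are not settled here. The recursion is applied a bounded number of times, which requires $\nu\geq n^\delta$, and for bounded $np$ we give only an upper bound on $\Delta_n$.

\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Proofs of Main Results}

A quantity is \emph{negligible} if it is $O(\nu^{-r})$ for every $r$. By (\ref{eq:range}), it remains negligible after multiplication by fixed powers of $n$ and $1/p$. We write $x\lesssim y$ if $x\leq K(\log\nu)^Ky$ for large $n$. Constants $K$ may depend on $\delta$, on fixed degrees and block lengths, and on a bound for $\sigma_n$, but not otherwise on the record. We write $\KL$ for relative entropy.

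\medskip
\noindent{\bf Proof of Lemma~\ref{lem:markov}.}
The first two claims follow from the Wishart and Gram definitions. For integer $\nu$, the two submatrices are independent given the vectors indexed by $W$. By rotation invariance their conditional laws depend on these vectors only through $C_W$.

For real $\nu>n-1$, list $W$ first and use the Bartlett decomposition \citep[theorem~3.2.14]{Muirhead1982}. It gives $C_{ij}=\langle x_i,x_j\rangle$, where $x_i$ is the unit vector in the direction of
$$
(N_{i1},\ldots,N_{i,i-1},\chi_{\nu-i+1},0,\ldots,0),
$$
the $N_{ij}$ are standard normal, and all variables are independent. The matrix $C_W$ and the rows $(x_i)_{i\in W}$ determine each other. Given these rows, the two submatrices are functions of disjoint sets of independent rows.\hfill$\square$

\medskip
We record two further properties of these rows, both consequences of beta--gamma independence. For $m<i$, the first $m$ coordinates of $x_i$ have the rotation-invariant law $\mathsf{U}_m(\nu)$ with density proportional to $(1-|u|^2)^{(\nu-m-2)/2}$ on the unit ball. The direction of the remaining coordinates is independent of the first $m$, and is distributed as row $i-m$ for $\nu-m$ degrees of freedom.

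\medskip
\noindent{\bf Proof of Lemma~\ref{lem:signal}.}
Put $X=\sqrt\nu\,C_{12}$, $z=\sqrt\nu\,\tau$ and $\psi=\psi_\kappa(C_{12})$. We have $\E X^{2m}\leq(2m-1)!!$, so $\Pr(|X|>\log\nu)$ is negligible. On $[-\log\nu,\log\nu]$ the density of $X$ is uniformly asymptotic to the standard normal density. Hence $z^2\sim2\log(1/p)$ if $p\to0$.

The density of $X$ is symmetric and log-concave, so the overshoot $|X|-z$ given $C_{12}\in A$ is stochastically smaller than $|X|$. Therefore $\E[\psi^4\mid A]\leq K(1+z)^{4\kappa}$, and $\E[\psi^2\mid A]\sim z^{2\kappa}/\kappa$ if $z\to\infty$. The quantity $m_\tau=\E[\psi\mid C_{12}>\tau]$ is at least $\psi_\kappa(\tau)$, is nondecreasing in $\tau\geq0$, and is bounded away from zero at the threshold with $p=\tfrac12$. Thus $m_\tau\geq(1+z)^\kappa/K$.

The record reveals whether $C_{12}\in A$ and, in the signed case, the sign of an exceedance. Moreover $\phi(0)=-p\,\E[\psi\mid A]/(1-p)$. Jensen's inequality gives
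\begin{equation}\label{eq:abounds}
p\,m_\tau^2\leq a\leq\frac{p}{1-p}\,\E[\psi^2\mid A],\qquad \E\phi(Y_{12})^4\leq2p\,\E[\psi^4\mid A].
\end{equation}
This proves the two inequalities. If $p\to0$, it also gives $a\sim pz^{2\kappa}/\kappa\sim2p\log^\kappa(1/p)$.\hfill$\square$

\medskip
From here through the proof of Proposition~\ref{prop:local}, the record takes finitely many values and $\sigma_n=O(1)$. Values of probability zero are ignored. Since $a\geq c_0p$, we have $(np)^3=O(D)$, and hence
\begin{equation}\label{eq:eps}
np=O(\nu^{2/3}),\qquad\varepsilon:=np/\sqrt D=O(\nu^{-1/6}).
\end{equation}
Set $J=\lfloor\nu^{3/4}\rfloor$ and $h=3+\lceil21/\delta\rceil$, so that $\nu^{-(h-3)/7}\leq p$.

Let $G_\ell$ be the orthogonal polynomials for $q$, normalized by $G_\ell(1)=1$. Put $D_\ell=1/\int G_\ell^2\,dq$, which is $O(\nu^\ell)$ for fixed $\ell$, and $\psi_\ell=\sqrt{D_\ell}\,G_\ell$. We use the Laplace integral and the product formula for these Gegenbauer polynomials \citep[equations~18.10.4 and~18.17.5]{NIST2010}:
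\begin{align}
G_\ell(\rho)&=\int\bigl(\rho+\mathrm{i}s\sqrt{1-\rho^2}\bigr)^\ell q_{\nu-1}(ds),\label{eq:laplace}\\
G_\ell(\rho)G_\ell(x)&=\int G_\ell\bigl(\rho x+s\sqrt{(1-\rho^2)(1-x^2)}\bigr)q_{\nu-1}(ds).\notag
\end{align}
The first shows that $|G_\ell|\leq1$ on $[-1,1]$. The second shows that, for $u\sim\mathsf{U}_m(\nu)$ with $m\geq2$ and unit vectors $e,e^*$,
\begin{equation}\label{eq:product}
\E\bigl[\psi_\ell(\langle u,e\rangle)\,\psi_{k}(\langle u,e^*\rangle)\bigr]=\mathbf{1}\{\ell=k\}\,G_\ell(\langle e,e^*\rangle).
\end{equation}

The event $\Omega=\{\max_{i<j}\sqrt\nu\,|C_{ij}|\leq\log\nu\}$ fails with negligible probability. If $\mathsf{p}$ is a polynomial of bounded degree in the entries of a principal submatrix of bounded size, then
\begin{equation}\label{eq:poly}
|\mathsf{p}|\lesssim(\E\,\mathsf{p}^2)^{1/2}\quad\text{on }\Omega.
\end{equation}
Indeed, the LKJ density of the variables $\sqrt\nu\,C_{ij}$ in that submatrix converges locally uniformly to a standard normal density, so it is bounded below on the unit cube. By equivalence of norms in finite dimension, the coefficients of $\mathsf{p}$ in these variables are $O((\E\,\mathsf{p}^2)^{1/2})$.

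For $\ell\geq1$ put $\phi_\ell(y)=\E[\psi_\ell(C_{12})\mid Y_{12}=y]$ and $a_\ell=\E\phi_\ell(Y_{12})^2\leq1$. The upper bound on $a$ in (\ref{eq:abounds}) holds with $\psi_\ell$ in place of $\psi_\kappa$. Together with (\ref{eq:poly}) and parity, it gives
\begin{equation}\label{eq:aell}
a_\ell\lesssim p\ \text{ for fixed }\ell,\qquad a_\ell=0\ \text{ for }1\leq\ell<\kappa.
\end{equation}

The first auxiliary lemma is a chain rule that tolerates errors which are small only in $L^1$.

\begin{lemma}[Truncated chain rule]\label{lem:chain}
Let $\mathsf{P}$ and $\mathsf{P}^*$ be laws of $(Z,\mathbf{Y}_1,\ldots,\mathbf{Y}_n)$ with the same marginal for $Z$. Let $F_v$ and $F_v^*\geq\tfrac12$ be their conditional densities of $\mathbf{Y}_v$ given the preceding variables, relative to a probability measure with norms $\|\cdot\|_1$ and $\|\cdot\|_2$. Suppose that $F_v-F_v^*=R_v+H_v$, where $\alpha=\sum_v\E_{\mathsf P}\|R_v\|_2^2\leq n$ and $\sum_v\E_{\mathsf P}\|H_v\|_1$ is negligible. Then there is a law $\mathsf{P}^\circ$ such that $\dtv(\mathsf{P},\mathsf{P}^\circ)$ is negligible and $\KL(\mathsf{P}^\circ\|\mathsf{P}^*)$ is at most $9\alpha$ plus a negligible term.
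\end{lemma}

\noindent{\bf Proof.}
Let $\zeta>0$ be a negligible bound for $\sum_v\E_{\mathsf P}\|H_v\|_1$. Put $m=\zeta^{-1/2}$, $L_v=F_v/F_v^*$ and $\omega(x)=\min\{(x-1)^2,m|x-1|\}$. Since $\omega(1+s+t)\leq4s^2+2m|t|$,
$$
\alpha^\prime:=\sum_v\E_{\mathsf P}\int F_v^*\,\omega(L_v)\leq8\alpha+2\sqrt\zeta.
$$
Let $E=\{\max_vL_v\leq m\}$ and $\mathsf{P}^\circ=\mathsf{P}(\cdot\mid E)$. For $x>m\geq2$ we have $\omega(x)\geq mx/4$. Hence $\mathsf{P}(E^c)\leq4\alpha^\prime/m$, which is negligible.

The inequality $x\log\min(x,m)-x+1\leq\omega(x)$ gives $\sum_v\E_{\mathsf P}\log\min(L_v,m)\leq\alpha^\prime$. Also $\E_{\mathsf P}[\log^2L_v;\,L_v<1]\leq1$, because $x\log^2x\leq1$ on $(0,1)$. By the Cauchy--Schwarz inequality,
$$
\KL(\mathsf{P}^\circ\|\mathsf{P}^*)=\log\frac1{\mathsf{P}(E)}+\frac{\sum_v\E_{\mathsf P}[\mathbf{1}_E\log L_v]}{\mathsf{P}(E)}
\leq\log\frac1{\mathsf{P}(E)}+\frac{\alpha^\prime+n\sqrt{\mathsf{P}(E^c)}}{\mathsf{P}(E)},
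$$
which proves the claim.\hfill$\square$

\medskip
We next expand the conditional density of one row. Fix a block length $b$, and let $Z$ be the collection of the matrices $C_B$ over all $b$-blocks. For an index $v$, let $M$ be the set of smaller indices in its block, and let $U$ be the union of the earlier blocks. Define $\mathbf{Y}_v=(Y_{iv})_{i\in U}$ and
$$
\mathcal{P}_v=\sigma(Z,\,Y_{ij}:i<j<v),\qquad\mathcal{X}_v=\sigma(Z,\,C_{ij}:i<j<v).
$$
Note that $\mathcal{P}_v$ is contained in both $\mathcal{X}_v$ and $\mathcal{F}_b$. Put $\xi_x(y)=\mathbf{1}\{g(x)=y\}/\pi(y)-1$. The density of $\mathbf{Y}_v$ given $\mathcal{P}_v$, relative to $\pi^{\otimes U}$, is $\E[\prod_{i\in U}(1+\xi_{C_{iv}}(y_i))\mid\mathcal{P}_v]$. Expanding the product gives
\begin{equation}\label{eq:hoeffding}
F_v=1+\sum_{\emptyset\neq S\subseteq U}\E[f_S\mid\mathcal{P}_v],\qquad
f_S(y)=\E\Bigl[\prod_{i\in S}\xi_{C_{iv}}(y_i)\Bigm|\mathcal{X}_v\Bigr].
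\end{equation}
The terms are orthogonal in $L^2(\pi^{\otimes U})$, because each $\xi_x$ has mean zero under $\pi$. For a multi-index $\bl=(\ell_i)_{i\in S}$ write
$$
|\bl|=\sum_{i\in S}\ell_i,\qquad
c_\bl=\E\Bigl[\prod_{i\in S}\psi_{\ell_i}(C_{iv})\Bigm|\mathcal{X}_v\Bigr],\qquad
\phi_\bl(y)=\prod_{i\in S}\phi_{\ell_i}(y_i).
$$

\begin{lemma}[Row expansion]\label{lem:row}
The following hold uniformly in $v$ and $S$, where $j=|S|$.\newline
(a) If $1\leq j\leq J$, then $(\E\|f_S\|_2^2)^{1/j}\lesssim jp/\sqrt D$. Consequently,
$$
\sum_{1\leq|S|\leq J}\E\|f_S\|_2^2\lesssim\varepsilon,\qquad\sum_{h\leq|S|\leq J}\E\|f_S\|_2^2\lesssim\varepsilon^3p.
$$
(b) The sum $\sum_{|S|>J}\E\|f_S\|_1$ is negligible.\newline
(c) There is a fixed integer $\ell_0$ such that, for $1\leq j<h$,
$$
\E\Bigl\|f_S-\sum_{\bl:\,\kappa\leq\ell_i<\ell_0}c_\bl\,\phi_\bl\Bigr\|_2^2\lesssim(p/\nu)^h,
$$
and each coefficient in this sum satisfies $|c_\bl|\lesssim\nu^{-|\bl|/4}$ on $\Omega$.
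\end{lemma}

\noindent{\bf Proof.}
\textit{Step~1 (two copies of the row).} Let $j\leq J$ and $\mu=|M|$. Apply Lemma~\ref{lem:markov} first with $W=M\cup\{v\}$, to remove the indices above $v$, and then with $W=S\cup M$. It shows that the law of $r=(C_{iv})_{i\in S}$ given $\mathcal{X}_v$ equals its law given $C_{S\cup M}$ and $C_{M\cup\{v\}}$. Only $j+\mu+1=o(\nu)$ indices are involved, so the Bartlett representation is available even when $\nu<n$.

List $M$ first. For $i\in S\cup\{v\}$, let $\alpha_i$ consist of the first $\mu$ coordinates of $x_i$, and put $\gamma_i=(1-|\alpha_i|^2)^{1/2}$. Then
$$
C_{ik}=\langle\alpha_i,\alpha_k\rangle+\gamma_i\gamma_k\tilde C_{ik},\qquad i,k\in S\cup\{v\},
$$
where $\tilde C\sim\mathcal{G}_{j+1}(\nu-\mu)$ is independent of $C_M$ and the $\alpha_i$. The conditioning amounts to fixing $C_M$, all the $\alpha_i$, and $\tilde C_S$. Enlarge $\tilde C$ by one index $v^*$ and put
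$$
r_i^*=\langle\alpha_i,\alpha_v\rangle+\gamma_i\gamma_v\tilde C_{iv^*},\qquad\tilde\rho=\tilde C_{vv^*},\qquad\rho=|\alpha_v|^2+\gamma_v^2\tilde\rho.
$$
By Lemma~\ref{lem:markov}, $r^*$ is a conditionally independent copy of $r$.

Now condition only on $\alpha_v$ and $\tilde\rho$, and use the Bartlett representation of $\tilde C$ with $v$ and $v^*$ listed first. It gives $(r_i,r_i^*)=(\langle u_i,e\rangle,\langle u_i,e^*\rangle)$, with independent $u_i\sim\mathsf{U}_{\mu+2}(\nu)$ and unit vectors satisfying $\langle e,e^*\rangle=\rho$. By (\ref{eq:product}), distinct coefficients $c_\bl$ are orthogonal random variables, and
\begin{equation}\label{eq:replica}
\E c_\bl^2=\E\prod_{i\in S}G_{\ell_i}(\rho).
\end{equation}

\textit{Step~2 (moments of the polynomials).} The base of the power in (\ref{eq:laplace}) has modulus at most $\min(1,|\rho|+|s|)$. Thus, for fixed $k$,
$$
\sup_{\ell\geq k}|G_\ell(\rho)|\leq K(|\rho|+\nu^{-1/2})^k.
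$$
The second derivative of the density of $q_{\nu-1}$ has $L^1$ norm $O(\nu)$. Two integrations by parts in (\ref{eq:laplace}) therefore give $|G_\ell(\rho)|\leq K\nu/\{\ell^2(1-\rho^2)\}$ for all $\ell\geq1$. Since $\sum_{\ell\geq1}\min(s,t/\ell^2)\leq2\sqrt{st}$,
$$
\Gamma:=\sum_{\ell\geq\ell_0}|G_\ell(\rho)|\leq K\Bigl(\frac{\nu}{1-\rho^2}\Bigr)^{1/2}(|\rho|+\nu^{-1/2})^{\ell_0/2}.
$$
From $|\rho|\leq|\alpha_v|+|\tilde\rho|$ we obtain $(\E|\rho|^m)^{1/m}\leq K\sqrt{m/\nu}$ for all $m\geq1$. Also $1-\rho^2\geq\gamma_v^4(1-\tilde\rho^2)$. Here $\gamma_v^2\sim\operatorname{Beta}(\frac{\nu-\mu}2,\frac\mu2)$, with $\gamma_v=1$ if $\mu=0$, and $1-\tilde\rho^2\sim\operatorname{Beta}(\frac{\nu-\mu-1}2,\frac12)$ independently. Hence $\E(1-\rho^2)^{-j}\leq K$ for $j\leq J$. By the Cauchy--Schwarz inequality, for $j\leq J$ and fixed $\ell$,
\begin{equation}\label{eq:moments}
(\E|G_\ell(\rho)|^j)^{1/j}\leq K(j/\nu)^{\ell/2},\qquad(\E\Gamma^j)^{1/j}\leq K\nu^{1/2-\ell_0/16}\leq K(p/\nu)^h.
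\end{equation}
The last inequality holds once $\ell_0$ is large in terms of $\delta$, and this fixes $\ell_0$.

\textit{Step~3 (parts (a) and (b)).} By (\ref{eq:replica}) and (\ref{eq:moments}), $\sum_\bl\E c_\bl^2<\infty$. The conditional law of $r$ thus has a square-integrable density relative to $q^{\otimes S}$, with coefficients $c_\bl$. It follows that $f_S=\sum c_\bl\phi_\bl$, the sum being over multi-indices with all $\ell_i\geq\kappa$. By orthogonality of the $c_\bl$,
$$
\E\|f_S\|_2^2=\E\Bigl(\sum_{\ell\geq\kappa}a_\ell G_\ell(\rho)\Bigr)^j.
$$
Minkowski's inequality, (\ref{eq:aell}) and (\ref{eq:moments}) show that the $j$th root is $\lesssim p(j/\nu)^{\kappa/2}\lesssim jp/\sqrt D$. There are at most $(en/j)^j$ sets of size $j$, so together they contribute at most $\bar\varepsilon^{\,j}$, where $\bar\varepsilon\lesssim\varepsilon$ does not depend on $j$. For large $n$, (\ref{eq:eps}) gives $\bar\varepsilon\leq\nu^{-1/7}$. Summing over $j$ and using the choice of $h$ proves (a).

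The norm $\|\xi_x\|_1$ is at most $2$ on $A$ and equals $2p$ off $A$. The entries $C_{iv}$ are i.i.d., so $\E\|f_S\|_1\leq(4p)^{|S|}$ for every $S$. By (\ref{eq:eps}), $\sum_{j>J}(4enp/j)^j\leq2^{-J}$ for large $n$. This proves (b).

\textit{Step~4 (part (c)).} By (\ref{eq:replica}) and (\ref{eq:moments}), the terms with some $\ell_i\geq\ell_0$ have total mean square at most $j\,\E[\Gamma(\ell_0+\Gamma)^{j-1}]\leq K(p/\nu)^h$. The remaining coefficients satisfy $\E c_\bl^2\leq K\nu^{-|\bl|/2}$.

By rotation invariance, the moments of $(\tilde C_{iv})_{i\in S}$ given $\tilde C_S$ are constant multiples of the corresponding moments of $N(0,\tilde C_S)$. Hence $c_\bl$ is a polynomial of bounded degree in the quantities $\langle\alpha_i,\alpha_v\rangle$ and
$$
\gamma_v^2\gamma_i\gamma_k\tilde C_{ik}=(1-|\alpha_v|^2)\bigl(C_{ik}-\langle\alpha_i,\alpha_k\rangle\bigr),\qquad i,k\in S.
$$
For $i,k\in S\cup\{v\}$ we have $\langle\alpha_i,\alpha_k\rangle=C_{iM}C_M^{-1}C_{Mk}$. Multiplying $c_\bl$ by a fixed power of $\det C_M$ therefore gives a polynomial of bounded degree in the entries of $C_{S\cup M\cup\{v\}}$. This determinant is always at most one, and it is at least $\tfrac12$ on $\Omega$. The bound on $|c_\bl|$ follows from (\ref{eq:poly}).\hfill$\square$

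\begin{lemma}[Conditioning on the observed data]\label{lem:gain}
Suppose that the block of $v$ has full length $b$, that $1\leq j=|S|<h$, and that the elements of $S$ lie in distinct blocks. Then the coefficients in Lemma~\ref{lem:row}(c) satisfy
\begin{equation}\label{eq:gainc}
\E\bigl(\E[c_\bl\mid\mathcal{P}_v]\bigr)^2\lesssim\nu^{-|\bl|/2}\{p+w(b,hb)\},
\end{equation}
and therefore
\begin{equation}\label{eq:gainf}
\E\bigl\|\E[f_S\mid\mathcal{P}_v]\bigr\|_2^2\lesssim(p/\sqrt D)^j\{p+w(b,hb)\}.
\end{equation}
\end{lemma}

\noindent{\bf Proof.}
Write $c=c_\bl$. By Jensen's inequality it suffices to prove (\ref{eq:gainc}) with the larger $\sigma$-field $\mathcal{F}_b$ in place of $\mathcal{P}_v$. The variable $c$ is a function of $C_{B^\prime}$, where $B^\prime$ is a union of $h$ full blocks containing $S$ and $v$. Let $\mathcal{Z}$ be generated by the $h$ block matrices in $B^\prime$, and let $\mathcal{H}$ be generated by $\mathcal{Z}$ and the $Y_{ik}$ with $i,k\in B^\prime$.

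We have $|c|\leq\beta$ on $\Omega$ for some $\beta\lesssim\nu^{-|\bl|/4}$, and $|c|$ is always at most a fixed power of $\nu$. Replacing $c$ by its truncation at $\pm\beta$ thus changes the expectations below by negligible amounts, which we omit. The full blocks are exchangeable, so the definition of $w$ gives
\begin{equation}\label{eq:globallocal}
\E\bigl(\E[c\mid\mathcal{F}_b]-\E[c\mid\mathcal{H}]\bigr)^2\leq4\beta^2w(b,hb).
\end{equation}

It remains to bound $\E[c\mid\mathcal{H}]$. Take $i\in S$ and let $B$ be its block. By Lemma~\ref{lem:markov}, $C_B$ is independent of $C_{B^c\cup\{i\}}$, and $C_{iv}$ is independent of $C_{B^c}$. Thus $C_{iv}$ is independent of the pair $(C_B,C_{B^c})$. This pair determines $Z$ and the entries $C_{kv}$ for $k\in S\setminus\{i\}$. Since $\psi_{\ell_i}$ is centered, $\E[c\mid Z]=0$, and hence $\E[c\mid\mathcal{Z}]=0$.

Let $E$ be the event that some entry joining two different blocks of $B^\prime$ lies in $A$. Then $E\in\mathcal{H}$ and $\Pr(E)\leq Kp$. The $\sigma$-fields $\mathcal{H}$ and $\mathcal{Z}$ coincide on $E^c$, and $\E[c\mathbf{1}_{E^c}\mid\mathcal{Z}]=-\E[c\mathbf{1}_E\mid\mathcal{Z}]$. Therefore
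$$
\E\bigl|\E[c\mid\mathcal{H}]\bigr|\leq\E[|c|\mathbf{1}_E]+\E\bigl|\E[c\mathbf{1}_{E^c}\mid\mathcal{Z}]\bigr|\leq2\,\E[|c|\mathbf{1}_E]\leq K\beta p.
$$
It follows that $\E(\E[c\mid\mathcal{H}])^2=\E[c\,\E[c\mid\mathcal{H}]]\leq K\beta^2p$. With (\ref{eq:globallocal}), this proves (\ref{eq:gainc}). For (\ref{eq:gainf}), sum the boundedly many terms in Lemma~\ref{lem:row}(c), using $\|\phi_\bl\|_2^2\lesssim p^j$ and $|\bl|\geq\kappa j$.\hfill$\square$

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:local}.}
\textit{Step~1 (an entropy bound).} Use the row expansion with block length $b^\prime$. Let $\mathsf{P}$ be the law of $(Z,\mathbf{Y}_1,\ldots,\mathbf{Y}_n)$. Under $\mathsf{P}^*$, let $Z$ have the same law, and let the entries between different blocks be i.i.d.\ with law $\pi$, independently of $Z$. Then $F_v^*=1$. Take $R_v$ and $H_v$ to be the parts of (\ref{eq:hoeffding}) with $1\leq|S|\leq J$ and $|S|>J$, respectively.

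There are four contributions to $\alpha=\sum_v\E\|R_v\|_2^2$. The pairs $(v,S)$ covered by Lemma~\ref{lem:gain} contribute $\lesssim n\varepsilon\{p+w(b^\prime,hb^\prime)\}$. The other three are bounded by Jensen's inequality and Lemma~\ref{lem:row}(a). For each $v$ and each $2\leq j<h$, there are $O(n^{j-1})$ sets of size $j$ with two elements in one block, and in total these contribute $\lesssim\varepsilon^2$. The sets with $h\leq|S|\leq J$ contribute $\lesssim n\varepsilon^3p$. The fewer than $b^\prime$ rows of an incomplete block contribute $\lesssim\varepsilon$.

By Lemmas~\ref{lem:row}(b) and~\ref{lem:chain}, there is a law $\mathsf{P}^\circ$ at negligible distance from $\mathsf{P}$ with
\begin{equation}\label{eq:KL}
\KL(\mathsf{P}^\circ\|\mathsf{P}^*)\lesssim n\varepsilon\{p+w(b^\prime,hb^\prime)\}+\varepsilon.
\end{equation}

\textit{Step~2 (dividing the entropy among the blocks).} Let $Z_1,Z_2,\ldots$ be the matrices of the $b^\prime$-blocks. Since $b$ divides $b^\prime$, the $\sigma$-field $\mathcal{F}_b$ is generated by the rows $\mathbf{Y}_v$ and by one function of each $Z_s$, namely the records and $b$-block matrices inside it. Under $\mathsf{P}^*$, the $Z_s$ are therefore conditionally independent given $\mathcal{F}_b$. The conditional law $\Lambda_s$ of $Z_s$ is its law given the data in its own block, and this law is the same under $\mathsf{P}$ and $\mathsf{P}^*$.

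Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. The chain rule and Pinsker's inequality now give
$$
\KL(\mathsf{P}^\circ\|\mathsf{P}^*)\geq\sum_s\E_{\mathsf{P}^\circ}\KL\bigl(\mathsf{P}^\circ_{Z_s\mid\mathcal{F}_b}\big\|\Lambda_s\bigr)
\geq2\sum_s\E_{\mathsf{P}^\circ}\bigl[\dtv(\mathsf{P}^\circ_{Z_s\mid\mathcal{F}_b},\Lambda_s)^2\bigr].
$$
We have $\E_{\mathsf P}\,\dtv(\mathsf{P}_{Z\mid\mathcal{F}_b},\mathsf{P}^\circ_{Z\mid\mathcal{F}_b})\leq2\dtv(\mathsf{P},\mathsf{P}^\circ)$. Replacing $\mathsf{P}^\circ$ by $\mathsf{P}$ in the last sum thus causes a negligible error. By exchangeability, each of the $\lfloor n/b^\prime\rfloor$ full blocks then contributes $w(b,b^\prime)$.

\textit{Step~3 (iteration).} Divide (\ref{eq:KL}) by $n$, and use (\ref{eq:eps}) and $\varepsilon/n=p/\sqrt D$. For large $n$ this gives
$$
w(b,b^\prime)\leq\nu^{-1/7}\{p+w(b^\prime,hb^\prime)\}.
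$$
The integer $h$ does not depend on the block length. Apply the inequality $h$ times, to $(b,b^\prime)$, $(b^\prime,hb^\prime)$, $(hb^\prime,h^2b^\prime)$ and so on, and finish with $w\leq1$. Only finitely many fixed block lengths occur, so for large $n$ we obtain $w(b,b^\prime)\leq2\nu^{-1/7}p+\nu^{-h/7}\leq3\nu^{-1/7}p$.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:main}.}
For fixed $n$, round the values of $g$ along increasing finite partitions that generate the Borel sets and keep negative, zero and positive values apart. Each rounding is a record of the same type. By martingale convergence, the corresponding $\Delta_n$ and $\sigma_n$ converge to those of $g$, and $\phi$ converges in $L^3$. By H\"older's inequality, $\Theta_n$ converges in $L^1$ under both $P$ and $Q$. Choosing a sufficiently fine partition for each $n$, we may assume that $g$ takes finitely many values. By a subsequence argument, we may also assume that $\sigma_n\to\sigma\in[0,\infty]$. Steps~1--3 treat $\sigma<\infty$.

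\textit{Step~1 (the leading term of a row).} Take $b=1$, so that $F_v$ is the density of row $v$ given the earlier rows of $Y$. Define
$$
\theta_v(y)=\frac1{\sqrt D}\sum_{i<j<v}\phi(Y_{ij})\phi(y_i)\phi(y_j),
$$
so that $\Theta_n=\sum_v\theta_v(\mathbf{Y}_v)$. Write $F_v=1+\theta_v+R_v+H_v$, where $H_v$ is the part of (\ref{eq:hoeffding}) with $|S|>J$. We bound $\E\|R_v\|_2^2$ according to the size of $S$.

The terms with $|S|=1$ vanish by Lemma~\ref{lem:markov}. The terms with $3\leq|S|\leq J$ contribute $\lesssim\varepsilon^3p$, by (\ref{eq:gainf}), Proposition~\ref{prop:local} and Lemma~\ref{lem:row}(a). For $S=\{i,j\}$, formula (\ref{eq:product}) gives $c_{(\ell,k)}=\mathbf{1}\{\ell=k\}G_\ell(C_{ij})$. By (\ref{eq:gainc}), Proposition~\ref{prop:local} and Lemma~\ref{lem:row}(c), the degrees $\ell>\kappa$ contribute $\lesssim\varepsilon^2p/\nu$ after summation over the pairs.

For $\ell=\kappa$, the coefficient of $\phi(y_i)\phi(y_j)$ in $\theta_v$ is $\E[G_\kappa(C_{ij})\mid Y_{ij}]$. We have $\sigma(Y_{ij})\subseteq\mathcal{P}_v\subseteq\mathcal{F}_1$, and $|G_\kappa(C_{ij})|\lesssim D^{-1/2}$ on $\Omega$. Up to a negligible term, therefore,
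$$
\E\bigl(\E[G_\kappa(C_{ij})\mid\mathcal{P}_v]-\E[G_\kappa(C_{ij})\mid Y_{ij}]\bigr)^2\lesssim\frac{w(1,2)}{D}\lesssim\frac{\nu^{-1/7}p}{D}.
$$
Multiplying by $a^2\lesssim p^2$ and summing over the pairs gives $\lesssim\nu^{-1/7}\varepsilon^2p$. Since $n\varepsilon^2p=(np)^3/D=O(\sigma_n^2)$, we conclude that
\begin{equation}\label{eq:remainder}
\sum_v\E_P\|R_v\|_2^2\lesssim\nu^{-1/7}\sigma_n^2,\qquad\text{so that}\qquad\sum_v\E_P\|R_v\|_2^2=o(\sigma_n^2).
\end{equation}

\textit{Step~2 (an approximating law).} Given the earlier rows, $\theta_v$ is a multilinear quadratic form in the variables $\phi(y_i)$, which are independent and centered under the reference measure. By Jensen's inequality, its fourth moment does not decrease when each $\phi(y_i)$ is replaced by the difference $\zeta_i$ of two independent copies. Bonami's inequality states that $\E f^4\leq81(\E f^2)^2$ for a polynomial $f$ of degree two in independent signs \citep[section~9.1]{ODonnell2014}. Applying it to the signs of the $\zeta_i$ gives
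$$
\E\int\theta_v^4\leq\frac{81}{D^2}\,\E\Bigl(\sum_{i<j<v}\phi(Y_{ij})^2\zeta_i^2\zeta_j^2\Bigr)^2
\leq\frac{Ka^6}{D^2}\Bigl(n^4+\frac{n^3}{p}+\frac{n^2}{p^3}\Bigr).
$$
The three terms come from disjoint, adjacent and equal pairs, and we used Lemma~\ref{lem:signal}. Only pairwise independence of the $Y_{ij}$ is needed, so the bound holds under both $P$ and $Q$. Hence
\begin{equation}\label{eq:fourth}
\sum_v\E\int\theta_v^4\leq K\sigma_n^4\{n^{-1}+(np)^{-3}\}.
\end{equation}
This is $o(\sigma_n^2)$, because $\sigma_n$ is bounded and $\sigma_n^2/(np)^3\lesssim1/D$. It is $o(\sigma_n^4)$ if $np\to\infty$.

Obtain $\theta_v^*$ by truncating $\theta_v$ at $\pm\tfrac14$ and subtracting the mean under the reference measure. Then
$$
|\theta_v^*|\leq\tfrac12,\qquad\|\theta_v^*\|_2\leq\|\theta_v\|_2,\qquad\|\theta_v-\theta_v^*\|_2^2\leq16\int\theta_v^4.
$$
Let $P^*$ be the law with conditional row densities $1+\theta_v^*$. Apply Lemma~\ref{lem:chain} with remainder $R_v+\theta_v-\theta_v^*$. Negligible terms are $o(\sigma_n^2)$, since $\sigma_n$ is at least a fixed negative power of $\nu$. Thus (\ref{eq:remainder}), (\ref{eq:fourth}) and Pinsker's inequality give
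\begin{equation}\label{eq:PPstar}
\dtv(P,P^*)=o(\sigma_n).
\end{equation}

\textit{Step~3 (the likelihood ratio).} We now work under $Q$ and evaluate $\theta_v$ and $\theta_v^*$ at the observed rows. Both are martingale differences, and $\sum_v\E\theta_v^2=\sigma_n^2$. The likelihood ratio of $P^*$ is $L=\prod_v(1+\theta_v^*)$, and $\dtv(P^*,Q)=\E(1-L)_+$. Since $\log(1+x)\geq x-x^2$ for $|x|\leq\tfrac12$,
\begin{equation}\label{eq:dominate}
(1-L)_+\leq\Bigl|\sum_v\theta_v^*\Bigr|+\sum_v(\theta_v^*)^2.
\end{equation}
Thus $\dtv(P^*,Q)\leq\sigma_n+\sigma_n^2$, which with (\ref{eq:PPstar}) proves (i).

Suppose that $np\to\infty$, as is automatic when $\sigma>0$. The sum of the conditional variances of the $\theta_v$ is
$$
\frac{a^2}{D}\sum_{i<j}(n-j)\,\phi(Y_{ij})^2.
$$
It has mean $\sigma_n^2$ and variance $O(\sigma_n^4/(n^2p))=o(\sigma_n^4)$. Equation (\ref{eq:fourth}) is the Lyapunov condition. The martingale central limit theorem \citep[corollary~3.1]{HallHeyde1980} therefore gives $\Theta_n/\sigma_n\overset{d}{\to}N(0,1)$. The same fourth-moment bound gives $\sum_v\theta_v^2/\sigma_n^2\to1$ and $\max_v|\theta_v|/\sigma_n\to0$ in probability. As $\sum_v\E(\theta_v-\theta_v^*)^2=o(\sigma_n^2)$, a Taylor expansion yields
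\begin{equation}\label{eq:LAN}
\log L=\Theta_n-\tfrac12\sigma_n^2+o_p(\sigma_n).
\end{equation}

Let $X$ be standard normal. If $\sigma>0$, bounded convergence gives
$$
\E(1-L)_+\rightarrow\E\bigl(1-e^{\sigma X-\sigma^2/2}\bigr)_+=2\Phi(\sigma/2)-1.
$$
If $\sigma=0$, then $(1-L)_+/\sigma_n\overset{d}{\to}X_+$. These variables are uniformly integrable, because after division by $\sigma_n$ the first term in (\ref{eq:dominate}) is bounded in $L^2$ and the second tends to zero in $L^1$. Hence $\E(1-L)_+\sim\sigma_n/\sqrt{2\pi}\sim2\Phi(\sigma_n/2)-1$. In both cases (ii) follows from (\ref{eq:PPstar}).

For $\sigma>0$, (\ref{eq:LAN}) and Le Cam's third lemma \citep[example~6.7]{vdV1998} give $\Theta_n\overset{d}{\to}N(\sigma^2,\sigma^2)$ under $P^*$. By (\ref{eq:PPstar}) the same holds under $P$, which proves (iii).

\textit{Step~4 (above the transition).} Let $\sigma=\infty$, so that (i) is trivial. Fix $s>0$, and let $m\leq n$ be the smallest integer with $\binom m3a^3/D\geq s^2$. Since $a\lesssim p$, we have $mp\to\infty$ and $\binom m3a^3/D\to s^2$. The leading $m\times m$ submatrix satisfies (\ref{eq:range}), and passing to a subarray cannot increase total variation distance. Step~3 therefore gives $\liminf\Delta_n\geq2\Phi(s/2)-1$. Letting $s\to\infty$ completes the proof.\hfill$\square$

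\medskip
\noindent{\bf Proof of Corollary~\ref{cor:poisson}.}
Use the unsigned record $g(x)=|x|\mathbf{1}\{|x|>\tau\}$, so that $\Xi_n$ is a function of $Y$. Under $Q$, it consists of a $\operatorname{Binomial}(d,p)$ number of i.i.d.\ points. The process $\Pi_n$ consists of a $\operatorname{Poisson}(dp)$ number of i.i.d.\ points with the same distribution. The distance between these two processes equals the distance between their counts. Theorem~\ref{thm:main}(i) therefore gives
$$
\dtv(\Xi_n,\Pi_n)=\dtv\bigl(\operatorname{Binomial}(d,p),\operatorname{Poisson}(dp)\bigr)+O(\sigma_n),
$$
and likewise for the total counts. In both parts $p\to0$. Since $\nu>n-1$, (\ref{eq:sigmaasym}) gives $\sigma_n^2=O(np^3\log^6n)$.

In (b) this tends to zero, and the binomial--Poisson distance is at most $p$ \citep{BarbourHall1984}. In (a) we have $\sigma_n=O(n^{-5/2}\log^3n)=o(n^{-2})$. With $\lambda_n=dp$, the ratio of the binomial to the Poisson probability at a fixed integer $k$ is
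$$
r_n(k)=e^{\lambda_n}(1-p)^{d-k}\prod_{i=0}^{k-1}\Bigl(1-\frac id\Bigr)=1-\frac{(k-\lambda_n)^2-k}{2d}+O(d^{-2}).
$$
For all $k$ we have $r_n(k)\leq(1-p)^{-k}$, so $d\,(r_n(k)-1)_+\leq e^{2\lambda_nk}$. The variable $(N-\lambda)^2-N$ has mean zero. By dominated convergence, $d$ times the binomial--Poisson distance therefore tends to $\tfrac14\E|(N-\lambda)^2-N|$. The claim follows from $d\sim n^2/2$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Barbour and Hall(1984)]{BarbourHall1984}
Barbour, A.~D. and Hall, P. (1984). On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.}, 95:473--480.

\bibitem[Brennan et~al.(2020)]{BBN2020}
Brennan, M., Bresler, G., and Nagaraj, D. (2020). Phase transitions for detecting latent geometry in random graphs. \emph{Probab. Theory Related Fields}, 178:1215--1289.

\bibitem[Bubeck et~al.(2016)]{BDER2016}
Bubeck, S., Ding, J., Eldan, R., and R\'acz, M.~Z. (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms}, 49:503--532.

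\bibitem[Bubeck and Ganguly(2018)]{BubeckGanguly2018}
Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. \emph{Int. Math. Res. Not.}, 2018:588--606.

\bibitem[Csisz\'ar(1984)]{Csiszar1984}
Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.}, 12:768--793.

\bibitem[Du et~al.(2026a)]{Du2026a}
Du, H., Mao, C., Sun, N., Wu, Y., and Xu, J. (2026a). Resolution of the detection threshold conjecture for random geometric graphs in the $d>n$ regime. arXiv:2607.02013.

\bibitem[Du et~al.(2026b)]{Du2026b}
Du, H., Mao, C., Sun, N., Wu, Y., and Xu, J. (2026b). Sharp detection thresholds for random geometric graphs with polynomial average degrees. arXiv:2610.08517.

\bibitem[Hall and Heyde(1980)]{HallHeyde1980}
Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

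\bibitem[Hansen(2026)]{Hansen2026}
Hansen, P.~R. (2026). Correlation matrices in high dimensions: Volume, spectrum, and extremes. arXiv:2608.04162.

\bibitem[Heiny et~al.(2021)]{HMY2021}
Heiny, J., Mikosch, T., and Yslas, J. (2021). Point process convergence for the off-diagonal entries of sample covariance matrices. \emph{Ann. Appl. Probab.}, 31:538--560.

\bibitem[Hero and Rajaratnam(2011)]{HeroRajaratnam2011}
Hero, A. and Rajaratnam, B. (2011). Large-scale correlation screening. \emph{J. Amer. Statist. Assoc.}, 106:1540--1552.

\bibitem[Huang and Li(2026)]{HuangLi2026}
Huang, D. and Li, S. (2026). Detecting random geometric graphs with general kernel. arXiv:2610.12765.

\bibitem[Hunter et~al.(2026)]{HMS2026}
Hunter, Z., Milojevi\'c, A., and Sudakov, B. (2026). Distinguishability threshold for random geometric graphs. arXiv:2607.22480.

\bibitem[Jiang(2004)]{Jiang2004}
Jiang, T. (2004). The asymptotic distributions of the largest entries of sample correlation matrices. \emph{Ann. Appl. Probab.}, 14:865--880.

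\bibitem[Lewandowski et~al.(2009)]{LKJ2009}
Lewandowski, D., Kurowicka, D., and Joe, H. (2009). Generating random correlation matrices based on vines and extended onion method. \emph{J. Multivariate Anal.}, 100:1989--2001.

\bibitem[Liu et~al.(2022)]{LMSY2022}
Liu, S., Mohanty, S., Schramm, T., and Yang, E. (2022). Testing thresholds for high-dimensional sparse random geometric graphs. In \emph{Proceedings of the 54th ACM Symposium on Theory of Computing}.

\bibitem[Luo(2026)]{Luo2026}
Luo, C. (2026). Counterexamples to the Mao--Wu--Xu spectral conjecture and a three-scale boundary for spherical random graphs. arXiv:2609.11662.

\bibitem[Mao and Wee(2026)]{MaoWee2026}
Mao, C. and Wee, T.~L.~H. (2026). Optimal detection of geometry in random graphs and kernel matrices at critical thresholds. arXiv:2610.15272.

\bibitem[Mao et~al.(2026)]{MWX2026}
Mao, C., Wu, Y., and Xu, J. (2026). Random geometric graphs with smooth kernels: Sharp detection threshold and a spectral conjecture. arXiv:2602.14998.

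\bibitem[Muirhead(1982)]{Muirhead1982}
Muirhead, R.~J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

\bibitem[O'Donnell(2014)]{ODonnell2014}
O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Olver et~al.(2010)]{NIST2010}
Olver, F.~W.~J., Lozier, D.~W., Boisvert, R.~F., and Clark, C.~W., editors (2010). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.

\bibitem[R\'acz and Richey(2019)]{RaczRichey2019}
R\'acz, M.~Z. and Richey, J. (2019). A smooth transition from Wishart to GOE. \emph{J. Theoret. Probab.}, 32:898--906.

\bibitem[van~der Vaart(1998)]{vdV1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
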